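# Minimax Policy Regret against Linear Fading Memory: The Role of Horizon and Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a learner can gain from the transient behavior of an adaptive opponent in a partially observable Markov game (POMG). The opponent has geometrically fading memory with time constant $\tau$ and responds linearly to its memory state. Arora (2026) waits for the opponent to settle, and leaves open a lower bound that accounts for transients. For fixed episode length $H$ and model classes of Eluder dimension $d$ and log-cardinality $\beta\ge2\log T$, we prove that the minimax policy regret over $T$ episodes is

$$\min\Big\{T,\ \sqrt{d\beta T}+\tau+\min\big\{d\tau,\ (\beta\, d^{p+1}\tau^{p}T^2)^{1/(p+3)}\big\}\Big\},$$

up to a factor $O(\log\log\tau)$. Here $p=H$ in fully observed Markov games and $p=2H-2$ in general. A binary sensor that errs with probability $1/4$ already forces the larger exponent. Learners that discard transient data can be polynomially worse.

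## 1 Introduction

An agent that changes its strategy rarely meets an immediate reaction. Drivers take weeks to adjust to a new parking price (Ray et al., 2022), and a partner trained with a small step size needs many episodes to adopt a new convention. What the agent sees after a change differs from what it would see if it persisted.

Policy regret (Arora et al., 2012) scores each policy by the reaction it would provoke. Arora (2026) proves $\tilde O(\sqrt T)$ policy regret in POMGs with an optimistic maximum-likelihood (MLE) algorithm. Against an adversary whose memory fades at rate $\gamma$, that bound contains a term of order $\sqrt{\tau dT}$, where $\tau=1/(1-\gamma)$. The accompanying lower bound, $\Omega(\sqrt{dT})$, uses a memoryless adversary.

**The Challenge of Transient Responses.** Arora's algorithm discards about $\tau\log T$ episodes after every switch. His Remark G.1 argues heuristically that distinguishing stationary responses should take at least order $\tau$ episodes. It leaves a formal lower bound open, noting that the learner might exploit transients. We show that the learner can exploit them when the response is linear, and we determine by how much.

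**From Bandits to POMGs.** In $K$-armed bandits with memory $m$, waiting costs an additive $Km$ (Malik et al., 2023). If rewards instead rise linearly with use, they can be extrapolated, and the regret is $\tilde\Theta(K^{3/5}T^{4/5})$ (Amichay and Mansour, 2025). In a Markov game the opponent moves several times per episode. A partly adapted opponent may only rarely make all the moves that lead to an informative state. It then matters whether the learner can recognize those rare episodes.

### 1.1 Our Contributions

Our bounds involve the quantity

$$M_p:=d\tau\,\min\Big\{1,\ \frac{\beta T^2}{d^2\tau^3}\Big\}^{1/(p+3)}=\min\big\{d\tau,\ (\beta\, d^{p+1}\tau^pT^2)^{1/(p+3)}\big\}.\tag{1}$$

**Lower bound for all learners.** Every learner has worst-case policy regret $\Omega(\min\{T,\sqrt{d\beta T}+\tau+M_p\})$, on classes that meet Arora's assumptions. In particular, the full waiting cost $d\tau$ is unavoidable once $T\ge\max\{d\tau,d\tau^{3/2}/\sqrt\beta\}$.

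**Matching upper bound.** An optimistic MLE algorithm that keeps all its data attains this rate up to a factor $O(\log\log\tau)$. For $T\le d\tau^{3/2}/\sqrt\beta$, where the exponent $p$ appears, the bounds match up to a factor depending only on $H$.

**A polynomial cost of sensor noise.** For $d=\tau=\sqrt T$ and logarithmic $\beta$, the minimax regret is $\tilde\Theta(T^{1-1/(2H+6)})$ under full observation. It is $\tilde\Theta(T^{1-1/(4H+2)})$ in revealing POMGs. A learner that discards warm-up data suffers $\Omega(T)$.

**Extensions.** Transients can be useless against nonlinear Lipschitz responses. Against linear responses they remain useful when the forgetting rate is unknown. The lower bound also holds for bounded memory.

**Paper Organization.** Section 2 sets up the model and states the key information inequality. Sections 3 and 4 give the two bounds, and Section 5 gives the extensions. Related work and all proofs follow in the appendices.

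## 2 Problem Setup and Structural Results

### 2.1 Partially Observable Markov Games

We use the protocol of Arora (2026). All spaces are finite, episodes have $H\ge2$ steps, and the initial state distribution is known. At step $h$, each player receives a private observation of the state $s_h\in S$. The players then choose $a_h\in A$ and $b_h\in B$ simultaneously, and the state moves. The learner collects a known reward $r_h(o_h)\in[0,1]$ of its observation. The *world model* $\theta$ consists of the transition and emission kernels.

A *response* $g$ gives an action distribution $g_h(\cdot\mid\eta)$ for each decision history $\eta$ of the adversary. The learner plays a policy $\pi\in\Pi$, has expected return $V^\pi(g)$, and sees only its own trajectory $\omega=(o_1,a_1,\dots,o_H,a_H)$. Only the first $k:=H-1$ adversary moves affect $\omega$. We assume that maxima over $\Pi$ are attained.

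We write $\mathrm{TV}$ for total variation distance and $\mathsf h^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$, so that $\mathrm{TV}\le\mathsf h$.

### 2.2 Fading Memory and Policy Regret

Arora's fading-memory adversary keeps a state $z_t=\gamma z_{t-1}+(1-\gamma)\phi(\pi^t)$ and plays $g^t=g(z_t)$. We call it *linear* if $g$ is affine. Equivalently, at every decision history,

$$g^t=\gamma\,g^{t-1}+(1-\gamma)\,R(\pi^t),\tag{2}$$

where $R(\pi)=g(\phi(\pi))$ is the stationary response. Linearity does not restrict $R$, since $\phi(\pi)$ can be a rescaled copy of $R(\pi)$. Damped best response is one example. The policy regret is

$$PR(T)=T\max_{\pi\in\Pi}V^\pi(R(\pi))-\sum_{t=1}^TV^{\pi^t}(g^t).$$

### 2.3 Model Classes and Eluder Dimension

A *model* is a triple $\xi=(\theta,R,g^0)$. The learner knows $\gamma\in[0,1)$ and a finite class $\Xi$ containing the true model $\xi^*$. Let $P_\xi^\pi$ and $V^\pi(\xi)$ be the trajectory law and value of $\pi$ against its stationary response in $\xi$. Put $D_\xi(\pi)=\mathrm{TV}(P^\pi_\xi,P^\pi_{\xi^*})$.

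**Definition 2.1 (Full observation).** A class is *fully observed* if, in every model, $o_h=s_h$ and the responses $g^0$ and $R(\pi)$ depend only on the step and the adversary's current observation. We set $p=H$ for such classes and $p=2H-2$ otherwise.

**Assumption 2.2 (Eluder condition).** There are known $d,\rho\ge1$ such that, for all $\xi^*\in\Xi$ and $\alpha\ge\rho/T$, every sequence of pairs $(\pi_i,\xi_i)\in\Pi\times\Xi$ with

$$D_{\xi_i}(\pi_i)>\alpha\quad\text{and}\quad\sum_{j<i}D_{\xi_i}(\pi_j)^2\le\alpha^2/\rho^2\quad\text{for all }i$$

has length at most $d$.

For $\rho=1$ this bounds the Eluder dimension (Russo and Van Roy, 2013) of $\{D_\xi\}$. The condition concerns stationary laws only.

**Proposition 2.3 (Eluder bounds).** *Assumption 2.2 holds in each of the following cases.*

*(a) $\Pi$ splits into $d$ sets on each of which every $D_\xi$ is constant. Then $\rho=1$.*

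*(b) The class meets Assumption 3.1 of Arora (2026) with constant $c_{\rm KL}\le1$. Let $p_0$ be its positivity floor: for each $\pi$, the laws $P^\pi_\xi$ share a support and are at least $p_0$ on it. Then $d$ is his channel-sum dimension $d_E$, and $\rho=4\sqrt{H/(c_{\rm KL}p_0^3)}$.*

*(c) Both players observe the state, and $R(\pi)_h(\cdot\mid s)=\Phi_hw_h(s,\pi)$ for known probability vectors $w_h(s,\pi)\in\mathbb R^{d_{\rm adv}}$ and column-stochastic $\Phi_h$. Then $\rho=2k$ and $d=O(q\log(qT))$, where $q=k|S|^2|A|d_{\rm adv}$.*

### 2.4 The Information in a Transient

Set $\bar\tau=32k\tau$ and $I(n)=n\min\{1,n/\bar\tau\}^p$.

**Theorem 2.4 (Transient Information).** *After an arbitrary sequence of policies, let $\pi$ be played for $n\ge4k$ consecutive episodes. Let $P_j$ and $Q_j$ be the laws that models $\xi,\xi'\in\Xi$ assign to the $j$-th of these episodes. Then*

$$\sum_{j=1}^n\mathsf h^2(P_j,Q_j)\ \ge\ \frac{I(n)}{32}\,\mathrm{TV}(P^\pi_\xi,P^\pi_{\xi'})^2 .$$

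For fixed $H$, stationary laws at constant distance can therefore be distinguished in $O(\tau^{p/(p+1)})$ episodes, long before the adversary settles.

The reason is that the probability of any event is a polynomial of degree $k$ in $\gamma^j$. Extrapolating it to $j=\infty$ costs a factor $(\tau/n)^{2k}$ in variance. Under full observation each transition can be extrapolated separately, at cost $(\tau/n)^2$. Reaching that transition costs at most a further $(\tau/n)^{k-1}$. Appendix B gives the proof.

## 3 Algorithm and Upper Bound

Through (2), each model predicts every episode from the policies played so far. Let $L_t(\xi)$ be its log-likelihood for the first $t$ episodes, transient ones included.

Fix $\beta\ge\max\{1,\log(|\Xi|/\delta)\}$ and put $\bar\beta=2^{11}\rho^2\beta$. Let $\bar M$ be the quantity (1) with $(\bar\beta,\bar\tau)$ in place of $(\beta,\tau)$. The target accuracy and the epoch lengths are

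$$\epsilon=\begin{cases}\bar M/T&\text{if }\bar\beta T^2\le d^2\bar\tau^3,\\ \sqrt{d\bar\beta/T}&\text{otherwise,}\end{cases}\qquad n_\ell=\begin{cases}\lceil(\bar\beta4^\ell\bar\tau^p)^{1/(p+1)}\rceil&\text{if }\bar\beta4^\ell\le\bar\tau,\\ \lceil\bar\beta4^\ell+2^\ell\bar\tau\rceil&\text{otherwise.}\end{cases}$$

We call a level $\ell\in\{0,1,\dots\}$ *short* in the first case and *long* in the second.

**Algorithm 1 (Optimistic MLE with Transient Data).** Repeat the following epoch until $T$ episodes have been played. Here $t$ is the number played so far.

1. **Confidence set.** Let $\mathcal C=\{\xi:L_t(\xi)\ge\max_{\xi'}L_t(\xi')-2\beta\}$.
2. **Optimistic planning.** Choose $(\pi_e,\xi_e)\in\Pi\times\mathcal C$ maximizing $V^\pi(\xi)$.
3. **Width.** Compute $w_e=\max_{\xi,\xi'\in\mathcal C}\mathrm{TV}(P^{\pi_e}_\xi,P^{\pi_e}_{\xi'})$.
4. **Execution.** If $w_e\le\epsilon$, *commit* to $\pi_e$ for all remaining episodes. Otherwise play it for $n_\ell$ episodes, where the epoch's level $\ell$ satisfies $2^{-\ell-1}<w_e\le2^{-\ell}$.

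### 3.1 Main Result: Upper Bound

**Theorem 3.1 (Upper Bound).** *Under Assumption 2.2, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$PR(T)\le C\rho H\sqrt{d\beta T}+C\rho H^3\big(\tau+M_p\log\log(16\tau)\big)$$

*for an absolute constant $C$. The factor $\log\log(16\tau)$ can be dropped when $T\le4d\tau^{3/2}/(\rho\sqrt\beta)$.*

The proof, in Appendix D, has three steps.

*Width controls stationary regret.* By optimism, $\pi_e$ is within $Hw_e$ of optimal once the adversary settles.

*Each level occurs at most $d$ times.* Theorem 2.4 converts likelihood fit on transients into accuracy of stationary laws, to which the Eluder condition applies.

*Short epochs set the exponent.* They can cost constant regret per episode, even for an optimal policy. Reaching accuracy $\epsilon$ this way costs about $d(\beta\tau^p/\epsilon^2)^{1/(p+1)}$. Balancing against $\epsilon T$ gives $M_p$.

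## 4 Lower Bound

### 4.1 Hard Instance Construction

The instance is a coordination game with a partner who imitates the learner's recent play. Its parameters are integers $d\ge2$ and $N\ge1$, a gap $\Delta\in(0,1/2]$, and a sensor noise $\nu\in\{0,1/4\}$.

**Dynamics.** A learner action is a *convention* $a\in[d]$ together with a *guess* $u\in[N]$. The class $\Pi$ consists of the policies $\pi_{a,u}$ that repeat $(a,u)$ at every step. An adversary action is a pair $(j,x)\in\{0,\dots,d\}\times\{\pm1\}^N$, and the adversary observes nothing.

For $h\le k$ the state is one bit, with $s_1=1$ and $s_{h+1}=s_h\mathbf 1\{j_h=a\}$ for $h<k$. Let $Z=s_k\mathbf 1\{j_k=a\}$ indicate that all $k$ moves matched. The last state is $s_H=(y,\tilde x,u)$, where $y\sim\mathrm{Ber}(1/4+Z/2)$. The vector $\tilde x$ is the adversary's step-$k$ vector if $Z=1$, and is freshly uniform otherwise.

The learner sees $s_1$ and $s_H$ exactly. It sees each of $s_2,\dots,s_k$ flipped independently with probability $\nu$. The only reward is $r_H=y/2+(1+\tilde x_u)/4$.

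**Adversary and model class.** Models are indexed by $(i,v)\in[d]\times[N]$. The response $g^{(j)}$ plays $j$ and a uniform vector at each step, with one exception: at step $k$, $g^{(i)}$ draws $x$ with probability $2^{-N}(1+\Delta x_v)$. Set $R(\pi_{a,u})=g^{(a)}$ and $g^0=g^{(0)}$.

Let $a_t$ be the convention played in episode $t$. By (2), $g^t=\sum_jz_t(j)g^{(j)}$, where $z_0=e_0$ and $z_t=\gamma z_{t-1}+(1-\gamma)e_{a_t}$. The adversary thus draws $j\sim z_t$ afresh at every step. Moreover,

$$z_t(a)\le n/\tau\quad\text{if $a\in[d]$ is played at most $n$ times in episodes }1,\dots,t.\tag{3}$$

**Policy regret.** In episode $t$, the value of $\pi_{a,u}$ is $\frac38+\frac14z_t(a)^k(1+\Delta\mathbf 1\{(a,u)=(i,v)\})$. The benchmark is $\frac38+\frac14(1+\Delta)$. Hence, on every sample path,

$$PR(T)\ge\frac14\sum_{t=1}^T\big(1-z_t(a_t)+\Delta\mathbf 1\{a_t\ne i\}\big).\tag{4}$$

For $\nu=0$ the class is fully observed. For $\nu=1/4$ every learner emission matrix has least singular value at least $1/2$, so the game is single-step revealing in the sense of Liu et al. (2022).

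**Theorem 4.1 (Lower Bound).** *Let $H\ge2$, $2\le d\le T$, $\tau\ge1$ and $\beta\ge2\log d$. Take $(\nu,p)=(0,H)$ or $(\nu,p)=(1/4,2H-2)$. There are $N$ and $\Delta$ such that $\log|\Xi|\le\beta$ and every learner satisfies*

$$\max_{\xi^*\in\Xi}\mathbb E[PR(T)]\ge c\,\min\big\{T,\ \sqrt{d\beta T}+\tau+M_p\big\}$$

*for an absolute constant $c>0$. The class meets Assumption 2.2 with parameters $(d,1)$. It also meets the posterior-Lipschitz, weak-revealing and regularity assumptions of Arora (2026), with $d_E\le d$.*

The proof is in Appendix E.

### 4.2 The Minimax Rate

**Corollary 4.2.** *Fix $H$, and let $2\le d\le T$ and $\beta\ge2\log T$. Consider classes with $\log|\Xi|\le\beta$ that meet Assumption 2.2 with $(d,1)$. Their worst-case minimax expected policy regret is $\min\{T,\sqrt{d\beta T}+\tau+M_{2H-2}\}$, up to a factor $O_H(\log\log(16\tau))$. For fully observed classes the same holds with $M_H$. The factor is $O_H(1)$ when $T\le d\tau^{3/2}/\sqrt\beta$.*

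*Proof.* Combine Theorem 4.1 with Theorem 3.1, run with $\delta=1/T$ and radius $3\beta/2$. Since $PR(T)\le HT$ always, the failure event contributes at most $H$. ∎

For $\beta\le\tau$ the rate has four phases, apart from a start-up cost $\min\{T,\tau\}$.

| Range of $T/d$ | Minimax policy regret |
|---|---|
| up to $(\beta\tau^p)^{1/(p+1)}$ | $T$ |
| from there to $\tau^{3/2}/\sqrt\beta$ | $(\beta d^{p+1}\tau^pT^2)^{1/(p+3)}$ |
| from there to $\tau^2/\beta$ | $d\tau$ |
| beyond | $\sqrt{d\beta T}$ |

## 5 Extensions

The two theorems of this section are proved in Appendix F.

### 5.1 Discarded Data and Nonlinear Responses

A learner *discards transients* if its choices never depend on trajectories from the first $\lfloor\tau/3\rfloor$ episodes of a maximal run of one policy. Arora's fading-memory algorithm is such a learner.

**Theorem 5.1 (Cost of Waiting).** *Let $H,d\ge2$, $\tau\ge3$ and $T\ge3d$. Take the construction of Section 4.1 with $N=1$ and $\Delta=1/2$. The worst-case expected policy regret is at least $\min\{T,d\tau\}/288$ in both of the following cases.*

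*(a) The learner discards transients.*

*(b) The learner is arbitrary, but the response gives weight $(3z_t(a)-1)_+/2$ to each $g^{(a)}$, $a\in[d]$, and the remaining weight to $g^{(0)}$.*

Case (b) is a Lipschitz response with unchanged stationary laws. Those laws and the memory length therefore do not determine the minimax rate.

### 5.2 Unknown Forgetting Rate

**Theorem 5.2 (Unknown Rate).** *Let each model have its own rate $\gamma_\xi\in[0,\gamma]$, and let Assumption 2.2 hold. Run Algorithm 1 with $p=4H-4$ and with $4\rho$ in place of $\rho$. Then Theorem 3.1 holds with these two substitutions.*

### 5.3 Bounded Memory

The proof of Theorem 4.1 uses the memory dynamics only through (3). That inequality holds with $\tau=m$ when $z_t$ averages the last $m$ conventions, with missing entries counted as $e_0$. The lower bound thus also applies to $m$-memory adversaries, which are Arora's main model.

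## 6 Conclusion

Against linear fading memory, the learner can identify a good policy before the opponent settles. The saving is governed by one exponent, which is $H$ under full observation and $2H-2$ with a noisy sensor.

A doubly logarithmic gap remains beyond the second phase, and we have not optimized the polynomial factors in $H$. The upper bound is statistical and is stated for finite classes. Under Arora's assumptions alone, its constant $\rho$ depends on a positivity floor that can be exponentially small in $H$. We do not know the tight rates for sliding windows or for unknown $\gamma$.

## Impact Statement

This work is theoretical and involves no data or deployed system.

---

**Organization of the appendices.** Appendix A discusses earlier work. Appendices B and C prove the structural results. Appendices D, E and F prove the upper bound, the lower bound and the extensions.

## A Related Work

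Nguyen-Tang and Arora (2024) brought policy regret to Markov games. We take the POMG protocol, the fading-memory model and the one-policy-per-epoch design from Arora (2026). Optimistic MLE for partially observable problems is due to Liu et al. (2022, 2023).

**Bandits with Memory.** Malik et al. (2023) obtain an additive memory cost for finitely many arms, the analogue of our third and fourth phases. Our long epochs adapt the doubly logarithmic schedule of Cesa-Bianchi et al. (2013). Mussi et al. (2023) study bandits with a hidden, noisy linear state, and their algorithm also discards transients.

**Extrapolating Learning Curves.** The closest precedent for our second phase is Amichay and Mansour (2025). Their rate $K^{3/5}T^{4/5}$ agrees with $M_2$ at $d=K$ and $\tau=T$, up to logarithms. Their argument contains the one-step version of our tradeoff, in which early plays are both costly and uninformative. Cella et al. (2021) also extrapolate parametric curves in rested bandits. The horizon-dependent exponents, their dependence on observability, and the treatment of general model classes are new here.

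**Stateful Performative Prediction.** For one-step problems, (2) is the geometric decay model of Brown et al. (2022) and Ray et al. (2022). Izzo et al. (2022) estimate long-run effects without waiting for equilibrium.

**Tools.** Lemma B.2 is a stability estimate for Richardson extrapolation (Richardson and Gaunt, 1927). To obtain the factor $\beta$ in the lower bound, we group policies so that one play reveals a whole group, as in Chen et al. (2024).

| Reference | Setting | Rate, up to logarithms and $H$ |
|---|---|---|
| Malik et al. (2023) | $K$ arms, memory $m$ | $\sqrt{KT}+Km$, tight |
| Amichay and Mansour (2025) | $K$ linearly rising arms | $K^{3/5}T^{4/5}$, tight |
| Arora (2026) | POMG, Lipschitz fading memory | upper $\sqrt{(\beta+\tau)dT}$, lower $\sqrt{dT}$ |
| This paper | POMG, linear fading memory | $\sqrt{d\beta T}+\tau+M_p$, tight |

## B Proof of Theorem 2.4 (Transient Information)

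Write $P_\infty=P_\xi^\pi$, $Q_\infty=P_{\xi'}^\pi$ and $D=\mathrm{TV}(P_\infty,Q_\infty)$.

**Lemma B.1.** *Each $P_j(\omega)$ is a polynomial of degree at most $k$ in $\gamma^j$, with constant term $P_\infty(\omega)$. An event determined by the learner's first $h$ steps has $P_j$-probability at least $(1-\gamma^j)^{h-1}$ times its $P_\infty$-probability. In particular, $\mathrm{TV}(P_j,P_\infty)\le k\gamma^j$.*

*Proof.* Let $g$ be the response just before the run. By (2), the response in the $j$-th episode is $\gamma^jg+(1-\gamma^j)R(\pi)$. The probability of an $h$-step learner history is a sum, over hidden histories, of products of nonnegative factors. Exactly $h-1$ of the factors are response probabilities. Each of these is affine in $\gamma^j$ and is at least $1-\gamma^j$ times its stationary value. The last claim follows from $1-(1-\gamma^j)^k\le k\gamma^j$. ∎

**Lemma B.2 (Stable extrapolation).** *Let $f_j=f_\infty+\sum_{i=1}^rc_i\gamma^{ij}$, and let $\mathcal J$ consist of $m\ge2r$ consecutive positive integers. Then*

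$$\sum_{j\in\mathcal J}f_j^2\ge\frac m{32}\min\Big\{1,\frac m{4r\tau}\Big\}^{2r}f_\infty^2.$$

*Proof.* Let $q=\lfloor m/(2r)\rfloor\ge m/(4r)$, and expand $\prod_{i=1}^r(X-\gamma^{iq})=\sum_{l=0}^r\mu_lX^l$. This polynomial vanishes at each $\gamma^{iq}$, so

$$\sum_l\mu_lf_{j+lq}=f_\infty\prod_{i=1}^r(1-\gamma^{iq}).$$

Also $\sum_l|\mu_l|=\prod_i(1+\gamma^{iq})$. By Cauchy–Schwarz, the square of the left side is at most $(\sum_l|\mu_l|)\sum_l|\mu_l|f_{j+lq}^2$. Summing over the first $m-rq\ge m/2$ elements $j$ of $\mathcal J$ gives

$$\sum_{j\in\mathcal J}f_j^2\ge\frac m2f_\infty^2\prod_{i=1}^r\Big(\frac{1-\gamma^{iq}}{1+\gamma^{iq}}\Big)^2.\tag{5}$$

Since $\gamma\le e^{-1/\tau}$ and $\tanh$ is concave on $[0,\infty)$, the $i$-th ratio is at least $\tanh(iq/(2\tau))\ge\min\{1,q/\tau\}\tanh(i/2)$. Next, $\log\frac{1+x}{1-x}\le\frac{2x}{1-x^2}$ on $[0,1)$, so

$$\sum_{i\ge1}\log\coth(i/2)\le\frac2{(1-e^{-2})(e-1)}<\log4.$$

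Therefore

$$\prod_{i=1}^r\frac{1-\gamma^{iq}}{1+\gamma^{iq}}\ge\frac14\min\{1,q/\tau\}^r.\tag{6}$$

Substituting into (5) proves the lemma. ∎

**General classes.** Choose an event $E$ with $P_\infty(E)-Q_\infty(E)=D$, and put $f_j=P_j(E)-Q_j(E)$. Lemmas B.1 and B.2, with $r=k$, give

$$\sum_{j=1}^n\mathsf h^2(P_j,Q_j)\ge\sum_{j=1}^nf_j^2\ge\frac n{32}\min\Big\{1,\frac n{4k\tau}\Big\}^{2k}D^2.\tag{7}$$

This proves the theorem for $p=2k$.

**Fully observed classes.** If $n>8k\tau$, then (7) suffices. Otherwise let $\zeta=n/(8k\tau)\le1$ and $\mathcal J=\{j:n/2<j\le n\}$.

In each episode the learner faces a Markov decision process whose kernels are affine in the response, and hence in $\gamma^j$. For $h\le k$, let $e_{h,j}(s,a)$ be the total variation distance between the two models' step-$h$ kernels in episode $j$. We use four facts.

1. Couple the two stationary processes until their first disagreement. This gives $D\le\sum_h\mathbb E_{P_\infty}e_{h,\infty}(s_h,a_h)$, so $D^2\le k\sum_h\mathbb E_{P_\infty}e_{h,\infty}^2$.

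2. Fix $(h,s,a)$ and a set of next states attaining $e_{h,\infty}(s,a)$. Lemma B.2 with $r=1$ gives $\sum_{j\in\mathcal J}e_{h,j}(s,a)^2\ge n\zeta^2e_{h,\infty}(s,a)^2/64$.

3. For $j\in\mathcal J$, concavity gives $1-\gamma^j\ge1-e^{-4k\zeta}\ge\zeta(1-e^{-4k})$. Since $(1-e^{-4k})^{k-1}\ge1/2$, Lemma B.1 yields $P_j(s_h,a_h)\ge\frac12\zeta^{k-1}P_\infty(s_h,a_h)$.

4. Let $\mu,\mu'$ be the laws of $(s_h,a_h)$ under $P_j,Q_j$, and let $K,K'$ be the two kernels. The triangle and data-processing inequalities give
$$\mathsf h(\mu\otimes K,\mu\otimes K')\le\mathsf h(\mu\otimes K,\mu'\otimes K')+\mathsf h(\mu',\mu)\le2\,\mathsf h(P_j,Q_j).$$
The square of the left side is $\mathbb E_\mu\mathsf h^2(K,K')$, so $\mathbb E_{P_j}e_{h,j}^2\le4\,\mathsf h^2(P_j,Q_j)$.

Applying these in reverse order,

$$\sum_{j\in\mathcal J}\mathsf h^2(P_j,Q_j)\ge\frac1{4k}\cdot\frac{\zeta^{k-1}}2\cdot\frac{n\zeta^2}{64}\cdot\frac{D^2}k=\frac{n\zeta^{k+1}D^2}{512k^2}.$$

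Finally, $\zeta=4n/\bar\tau$ and $4^{k+1}\ge16k^2$. This gives the claim with $p=k+1$. ∎

## C Proof of Proposition 2.3 (Eluder Bounds)

**Part (a).** If $j<i$ and $\pi_j,\pi_i$ lie in the same set, then $D_{\xi_i}(\pi_j)>\alpha$. This contradicts the sum condition. So each set appears at most once.

**A comparison principle.** Suppose that, for each $\xi^*$, some classes $\{F^c_\xi\}_\xi$ of nonnegative functions satisfy

$$D_\xi/\kappa_1\le\max_cF_\xi^c\le\kappa_2D_\xi,\qquad\kappa_2\ge1.$$

Put $\rho=\kappa_1\kappa_2$ and take a sequence as in Assumption 2.2. Each index $i$ has a class $c$ with $F^c_{\xi_i}(\pi_i)>\alpha/\kappa_1$ and $\sum_{j<i}F^c_{\xi_i}(\pi_j)^2\le(\alpha/\kappa_1)^2$. The indices assigned to $c$ form an independent sequence at scale $\alpha/\kappa_1\ge1/T$. The total length is thus at most the sum of the Eluder dimensions of the classes at scale $1/T$.

**Part (b).** We recall the objects from Section 2 of Arora (2026). The nonnegative forward operator $J_h^\xi(o,a)$ acts on measures over the state and both histories. The vector $q_{h-1}^*$ is the true conditional law of these variables given the learner's history $\omega_{h-1}$. The aggregate error is

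$$F_\xi(\pi)=\sum_h\mathbb E_{P^\pi_{\xi^*}}\big\|(J_h^\xi-J_h^{\xi^*})(o_h,a_h)\,q^*_{h-1}\big\|_1 .$$

The world and adversary channel errors satisfy $F\le F^W+F^G$ and $F^G\le F+F^W$. Their Eluder dimensions at scale $1/(2T)$ sum to at most $d_E$. By his Assumption 3.1(e) and Cauchy–Schwarz, both $F^2$ and $(F^W)^2$ are at most $H\cdot\mathrm{KL}(P^\pi_{\xi^*}\|P_\xi^\pi)/c_{\rm KL}$.

Since $\mathrm{KL}\le\chi^2\le4D_\xi^2/p_0$, we may take $\kappa_2=4\sqrt{H/(c_{\rm KL}p_0)}$.

For the other direction, telescope the difference of the two operator products, using the true operators before step $h$ and those of $\xi$ after it. Sum absolute values over the common support, weighted by the learner's action probabilities. The later operators preserve total mass when summed over continuations, so

$$2D_\xi(\pi)\le\sum_h\mathbb E_{P^\pi_{\xi^*}}\frac{\|(J_h^\xi-J_h^{\xi^*})(o_h,a_h)\,q^*_{h-1}\|_1}{P^\pi_{\xi^*}(o_h\mid\omega_{h-1})}\le\frac{F_\xi(\pi)}{p_0}.$$

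Hence $\kappa_1=1/p_0$ works.

**Part (c).** The stationary kernel at $(h,s,a)$ equals $\Gamma^\xi_{h,s,a}w_h(s,\pi)$ for a column-stochastic matrix $\Gamma^\xi_{h,s,a}$. Define

$$F_\xi(\pi)=\sum_{h\le k}\mathbb E_{P^\pi_{\xi^*}}\big\|(\Gamma^\xi-\Gamma^{\xi^*})_{h,s_h,a_h}w_h(s_h,\pi)\big\|_1.$$

Fact 1 of Appendix B gives $2D_\xi\le F_\xi$. The argument for fact 4, with $\mathrm{TV}$ in place of $\mathsf h$, gives $F_\xi\le4kD_\xi$. So $\rho=2k$.

Moreover, $F_\xi(\pi)=\|U(\pi)c_\xi\|_1$, where $c_\xi\in\mathbb R^q$ lists the entries of $\Gamma^\xi-\Gamma^{\xi^*}$. Lemma C.1(b) of Arora (2026) bounds the $\alpha$-Eluder dimension of such a class by $12q\log(1+8D_{\rm out}B_U^2B_c^2/\alpha^2)$, when $U$ has $D_{\rm out}$ rows, $\|U\|_F\le B_U$ and $\|c_\xi\|_2\le B_c$. Here $D_{\rm out}$, $B_U^2$ and $B_c^2$ are all at most $q$. ∎

## D Proof of Theorem 3.1 (Upper Bound)

### D.1 Confidence Sets

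Let $P_{\xi,t}$ be the law that $\xi$ assigns to episode $t$, and put $S_t(\xi)=\sum_{s\le t}\mathsf h^2(P_{\xi,s},P_{\xi^*,s})$. The conditional mean of $\sqrt{P_{\xi,t}/P_{\xi^*,t}}$ is $1-\mathsf h^2/2\le e^{-\mathsf h^2/2}$. Hence

$$\exp\Big(\tfrac12\big[L_t(\xi)-L_t(\xi^*)+S_t(\xi)\big]\Big)$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$,

$$L_t(\xi)-L_t(\xi^*)+S_t(\xi)\le2\beta\quad\text{for all }t\text{ and }\xi.$$

We work on this event. Every confidence set then contains $\xi^*$, and each of its members has $S_t(\xi)\le4\beta$.

### D.2 Counting Epochs

Call the horizon *early* if $\bar\beta T^2\le d^2\bar\tau^3$. In that case the definition of $\bar M$ gives

$$\bar\beta/\epsilon^2=(\bar M/d)^{p+1}/\bar\tau^p\le\bar M/d\le\bar\tau.\tag{8}$$

Every level that occurs has $2^{-\ell}>\epsilon$. So for an early horizon only short levels occur.

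If any level occurs, then $\epsilon<1$ and $\epsilon\ge\sqrt{d\bar\beta/T}$. For an early horizon, the second bound follows from (8) and $\bar M=\epsilon T<T$.

All levels satisfy $I(n_\ell)\ge\bar\beta4^\ell$. They also satisfy $n_\ell\ge(32k)^{p/(p+1)}\ge4k$, because $8^p\ge4k$.

**Lemma D.1.** *Let $\ell$ be a level that occurs. At most $d$ epochs have both a level at most $\ell$ and a scheduled length $n$ with $I(n)\ge\bar\beta4^\ell$. In particular, at most $d$ epochs have level $\ell$.*

*Proof.* Put $\alpha=2^{-\ell-2}$, so that $\alpha>\epsilon/4\ge\rho/T$. Each such epoch $e$ has $w_e>2\alpha$. By the triangle inequality, its confidence set contains some $\xi_e'$ with $D_{\xi_e'}(\pi_e)>\alpha$. The earlier epochs $e'$ in the collection ran to completion, so Theorem 2.4 gives

$$\sum_{e'<e}D_{\xi_e'}(\pi_{e'})^2\le\frac{32\cdot4\beta}{\bar\beta4^\ell}=\frac{\alpha^2}{\rho^2}.$$

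Assumption 2.2 now applies. ∎

### D.3 Summing Over Epochs

By optimism,

$$\max_\pi V^\pi(\xi^*)-V^{\pi_e}(\xi^*)\le V^{\pi_e}(\xi_e)-V^{\pi_e}(\xi^*)\le Hw_e.$$

By Lemma B.1, the transient adds at most $Hk\sum_{j\ge1}\gamma^j\le H\bar\tau$ to an epoch. An epoch of $n$ episodes therefore has regret at most $H\min\{n,\ nw_e+\bar\tau\}$.

**The committed epoch** costs at most $H(\epsilon T+\bar\tau)\le H(\bar M+\sqrt{d\bar\beta T}+\bar\tau)$.

**Short levels.** The numbers $(\bar\beta4^\ell\bar\tau^p)^{1/(p+1)}$ grow geometrically with ratio $4^{1/(p+1)}$. At every short level that occurs, they are at most $\bar M/d$. This follows from (8) for an early horizon and from $\bar M=d\bar\tau$ otherwise. Rounding up at most doubles them, so $\sum_\ell n_\ell\le3(p+1)\bar M/d$. By Lemma D.1, short epochs cost at most $3(p+1)H\bar M$.

**Long levels.** These occur only when $\epsilon=\sqrt{d\bar\beta/T}$ and $\bar M=d\bar\tau$. A long epoch costs at most $H(2\bar\beta2^\ell+3\bar\tau)$. Put $\ell_*=\log_2(\bar\tau/\bar\beta)$.

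For $\ell\ge\ell_*-1$, this cost is at most $8H\bar\beta2^\ell$. These levels contribute at most $16Hd\bar\beta/\epsilon=16H\sqrt{d\bar\beta T}$.

For $\ell<\ell_*-1$, the cost is at most $4H\bar\tau$. Group these long levels by the integer $j\ge0$ with $2^j<\ell_*-\ell\le2^{j+1}$. There are at most $\lceil\log_2\log_2\bar\tau\rceil$ groups. Two levels $\ell,\ell'$ of one group satisfy $\ell+\ell_*\ge2\ell'$, so

$$I(n_\ell)=n_\ell\ge2^\ell\bar\tau=\bar\beta2^{\ell+\ell_*}\ge\bar\beta4^{\ell'}.$$

Lemma D.1, applied at the largest level that occurs in a group, shows that the whole group has at most $d$ epochs. These levels contribute at most $4H\bar M\lceil\log_2\log_2\bar\tau\rceil$.

**Combining.** The constants give

$$\frac{\bar\beta T^2}{d^2\bar\tau^3}\le\frac{\rho^2}{16}\cdot\frac{\beta T^2}{d^2\tau^3}.$$

Thus $\bar M\le32H\rho M_p$, and the horizon is early whenever $T\le4d\tau^{3/2}/(\rho\sqrt\beta)$. Adding the contributions proves the theorem. ∎

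## E Proof of Theorem 4.1 (Lower Bound)

Let $\mathbb P_{i,v}$ be the law of the interaction under model $(i,v)$. Let $\mathbb P_0$ be the law when all adversary vectors are uniform. The learner's random seed belongs to the initial $\sigma$-field.

### E.1 The Information in One Episode

Fix an episode with convention $a$, and put $z=z_t(a)$. Let $\bar o=(o_2,\dots,o_k,y)$ and $\lambda=\Pr(Z=1\mid\bar o)$. The law of $(\bar o,Z)$ is the same in all models. Under $\mathbb P_0$, the vector $\tilde x$ is uniform and independent of $(\bar o,Z)$. The likelihood ratio of the trajectory under $(i,v)$ against $\mathbb P_0$ is therefore

$$1+\Delta\,\mathbf 1\{a=i\}\,\lambda\,\tilde x_v.\tag{9}$$

**Lemma E.1.** $\mathbb E\lambda^2\le\min\{1,3z\}^p$.

*Proof.* We have $\lambda\le1$ and $\mathbb E\lambda=z^k$.

Suppose $\nu=1/4$. Given the hidden states and $Z$, the $k$ bits of $\bar o$ are independent, and each value has probability $1/4$ or $3/4$. Bayes' rule gives $\lambda\le z^k(3/4)^k/(1/4)^k=(3z)^k$. Hence $\mathbb E\lambda^2\le(3z)^{2k}$.

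Suppose $\nu=0$. The learner sees $s_k$. If $s_k=0$ then $\lambda=0$, and otherwise $\lambda\le z(3/4)/(1/4)=3z$. Hence $\mathbb E\lambda^2\le(3z)^{k+1}$. ∎

### E.2 A Tradeoff for Arbitrary Learners

**Lemma E.2.** *Let the integer $1\le n\le T/2$ satisfy*

$$\Delta^2n\min\{1,3n/\tau\}^p\le\log(1+N/16).\tag{10}$$

*Then, for every learner, some model has*

$$\mathbb E[PR(T)]\ge\frac1{32}\min\big\{\Delta T,\ dn\big(\Delta+(1-n/\tau)_+\big)\big\}.$$

*Proof.* Let $G_i$ be the event that convention $i$ reaches $n$ plays by time $T$ and is among the first $\lfloor d/2\rfloor$ conventions to do so. At most $d/2$ of these events occur together, so we can fix $i$ with $\mathbb P_0(G_i)\le1/2$.

Let $\sigma$ be the episode of the $n$-th play of $i$, or $T$ if there is none. Then $G_i$ belongs to the stopped $\sigma$-field $\mathcal F_\sigma$. By (9), the density of $\mathbb P_{i,v}$ against $\mathbb P_0$ on $\mathcal F_\sigma$ is

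$$\Lambda_v=\prod_{t\le\sigma:\ a_t=i}(1+\Delta\lambda_t\tilde x_{t,v}).$$

For $v\ne v'$, each episode's factor in $\Lambda_v\Lambda_{v'}$ has conditional mean $1$, because the two signs are independent and uniform. Thus $\mathbb E_0\Lambda_v\Lambda_{v'}=1$.

The product $\Lambda_v^2$ has at most $n$ such factors. By (3) and Lemma E.1, each has conditional mean at most $1+\Delta^2\min\{1,3n/\tau\}^p$. Dividing each factor by this bound gives a supermartingale, so (10) implies $\mathbb E_0\Lambda_v^2\le1+N/16$. It follows that

$$\mathbb E_0\Big(\frac1N\sum_v\Lambda_v-1\Big)^2\le\frac1{16}.$$

The mixture $\frac1N\sum_v\mathbb P_{i,v}$ is therefore within total variation $1/8$ of $\mathbb P_0$ on $\mathcal F_\sigma$. Some $v$ has $\mathbb P_{i,v}(G_i^c)\ge3/8$.

On $G_i^c$ there are two cases.

- Convention $i$ is played fewer than $n$ times. Then (4) gives $PR(T)\ge\Delta T/8$.
- At least $\lfloor d/2\rfloor\ge d/3$ other conventions reach $n$ plays. By (3) and (4), each of their first $n$ plays costs at least $\frac14(\Delta+(1-n/\tau)_+)$.

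In both cases the regret is at least $1/12$ of the stated minimum. Regret is nonnegative on $G_i$ by (4), which completes the proof. ∎

### E.3 Choosing the Parameters

Take $N=\lfloor e^\beta/d\rfloor\ge e^{\beta/2}/2$. Then $\log|\Xi|\le\beta$, and concavity gives

$$\log(1+N/16)\ge\tfrac1{32}\log(1+e^{\beta/2})\ge\beta/64.$$

**The statistical term.** Take $n=\lfloor T/d\rfloor\ge T/(2d)$ and $\Delta=\min\{\frac12,\frac18\sqrt{\beta d/T}\}$. Condition (10) holds, and Lemma E.2 gives regret at least $\min\{T,\sqrt{d\beta T}\}/512$. This is at least $d/512$.

**The transient term.** Put $Y=\min\{T,M_p\}$. If $Y<3d$, the previous choice gives $\Omega(Y)$. Otherwise take $n=\lfloor Y/(3d)\rfloor$ and $\Delta=Y/(8T)$. Then $Y/(6d)\le n\le\min\{\tau/3,T/2\}$, and

$$\Delta^2n(3n/\tau)^p\le\frac{Y^{p+3}}{64\,T^2d^{p+1}\tau^p}\le\frac\beta{64}.$$

Lemma E.2 gives regret at least $\frac1{32}\min\{Y/8,Y/9\}=Y/288$.

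**The start-up term.** For any $\Delta$, (3) and (4) show that each of the first $\min\{T,\lfloor\tau/2\rfloor\}$ episodes costs at least $1/8$. This gives $\Omega(\min\{T,\tau\})$ when $\tau\ge2$. The statistical term covers $\tau<2$.

Choosing the $\Delta$ that gives the largest of these three bounds proves the regret claim.

**Remark E.3.** The large observation space serves only to produce the factor $\beta$. Since $\log(17/16)\ge1/64$, taking $N=1$ proves the bound with $\beta$ replaced by $1$, using at most four states per step.

### E.4 Assumption Verification

Against its stationary response, $\pi_{a,u}$ always has $Z=1$. Thus $D_\xi(\pi_{a,u})$ is the total variation distance between the laws of the step-$k$ vector under $g^{(a)}$ in the two models. It depends only on $a$, so Proposition 2.3(a) applies. We now check Arora's conditions.

- **Weak revealing.** The world model is known, so both sides of the required inequality vanish. So does the world-channel error.
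- **Posterior-Lipschitz.** Distinct policies play distinct deterministic actions at every step. Their reference posterior-predictives are at $\ell_1$ distance $2$, so $L=1$ works.
- **Regularity.** The class is finite. Its stationary laws have a common support, with likelihood ratios in $[1/3,3]$. The operators differ only at step $k$, where the error is $2D_\xi(\pi)\,P^\pi_{\xi^*}(o_k\mid\omega_{k-1})\le2D_\xi(\pi)$. Pinsker's inequality gives $c_{\rm KL}=1/2$. The exact warm-up clause concerns bounded memory only, and it holds for the variant in Section 5.3.
- **Eluder dimension.** The expectation of that error depends on the policy only through $a$, so $d_E\le d$. ∎

**Remark E.4.** The response map has $\ell_2$-to-$\ell_1$ Lipschitz constant $O(\sqrt d)$. One extra initial step makes this an absolute constant, with the same $p$. In that step the adversary observes $a$. It then plays $(\mathbf 1\{j=a\},x)$, with $x$ uniform when $j\ne a$. Its response depends on $z$ only through $z(a)$, and the learner's information is unchanged.

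## F Proofs of the Extensions

*Proof of Theorem 5.1.* Let $Y=\min\{T,d\tau\}$ and $n=\lfloor Y/(3d)\rfloor$, so that $1\le n\le\tau/3$. Lemma E.2 used condition (10) only to compare $\mathbb P_{i,v}(G_i)$ with $\mathbb P_0(G_i)$. We show that here the two are equal. Episodes with $a_t\ne i$ always have the same conditional law under both measures.

In case (a), each of the first $n$ plays of $i$ lies among the first $\lfloor\tau/3\rfloor$ episodes of its run. The learner ignores these trajectories. The sequence of policies up to $\sigma$ thus has the same law under both measures.

In case (b), inequality (3) gives $z_t(i)\le1/3$ during those plays. Then $Z=0$ and the likelihood ratio is $1$. Inequality (4) still holds, because the stationary responses are unchanged and $(3z-1)_+/2\le z$ on $[0,1]$.

In both cases the conclusion of Lemma E.2 gives regret at least $\frac1{32}\min\{T/2,Y/9\}=Y/288$. ∎

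*Proof of Theorem 5.2.* In the argument for (7), $f_j-f_\infty$ is now a linear combination of $\gamma_\xi^{ij}$ and $\gamma_{\xi'}^{ij}$ for $1\le i\le k$. Repeat the proof of Lemma B.2 with $q=\lfloor n/(4k)\rfloor\ge n/(8k)$ and the polynomial $\prod_{i\le k}(X-\gamma_\xi^{iq})(X-\gamma_{\xi'}^{iq})$. Both rates are at most $e^{-1/\tau}$, so (6) applies to each half of the product. This yields

$$\sum_{j=1}^n\mathsf h^2(P_j,Q_j)\ge\frac n{512}\min\Big\{1,\frac n{8k\tau}\Big\}^{4k}D^2.$$

Theorem 2.4 therefore holds with $p=4k$ and a further factor $1/16$. Replacing $\rho$ by $4\rho$ multiplies $\bar\beta$ by $16$, which cancels this factor in Lemma D.1. The transient cost of an epoch is still at most $H\bar\tau$, and the rest of Appendix D is unchanged. ∎
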